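# A Two-Trial Proof of the Learning Theorem for Register Machines

Claude

*Autonomous unpublished manuscript*

Suppes (1989) showed that a two-valued partial function is partial recursive exactly when a register learning model learns it asymptotically with probability one. Learning means here, as in his proof, that a program for the function reaches long-term memory. The first part of this article reviews that proof and its background. The second part gives a shorter one, in which any two consecutive trials have a fixed chance of installing a correct program. It applies to any independent, identically distributed stimuli that are instances of the concept with probability one half, provided the probability of interruption at a jump is less than one. It also bounds the learning time geometrically, uniformly in the initial memory. The closing discussion shows that keeping the program forever, which the original proof takes for granted, requires an additional assumption, and proves permanent learning under either of two such assumptions.

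The article has two parts. Part I describes the earlier work and says which steps of the original argument can be dropped. Part II restates the model, proves the theorem, and takes up the question of retention. Apart from elementary probability, the only result assumed is the one Suppes also assumes, that register machines compute exactly the partial recursive functions.

## I. Survey of Earlier Work

### 1. Learning from Errors

A learner that keeps a hypothesis until it fails, and then draws another at random, is familiar from Restle (1962). The same scheme appears as the memoryless learner of Niyogi (1998), whose rate of convergence was studied by Komarova and Rivin (2001). Its deterministic relative is Gold's (1967) identification by enumeration. The usual convergence argument for such learners is that each false hypothesis eventually meets a counterexample.

### 2. Stimulus-response Theory and Register Models

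Suppes (1969) represented finite automata by stimulus-response models, and later extended the theory to register machines (Suppes, 1977, 1989). The result treated here is Theorem 8 of the 1989 article. The proof given there, the only earlier one I know, follows the usual pattern:

1. A stimulus distribution is built that gives every input positive probability.
2. Stored programs are divided into correct and incorrect ones, and each incorrect one is shown to meet a counterexample eventually.
3. The probability of constructing a given correct program is bounded below.
4. The waiting for counterexamples and the repeated attempts at construction are combined.

The proof below keeps the positivity in step 3 and needs neither step 1 nor step 2. In their place is one observation: a program can consult its stimulus only through a jump, and the axioms allow the very first jump to interrupt it. Every program therefore has a fixed chance of being erased on every trial, and there is no need to ask what the stored program computes. Step 4 reduces to multiplying two probabilities. Obtaining a geometric bound from such a uniform probability is a standard device, associated with Doeblin (1938).

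## II. Learning of Partial Recursive Functions

### 1. Register Machines

Fix a finite nonempty alphabet $V$. A register machine has denumerably many registers, each holding a word of $V^*$. Among them are $n$ feature registers and one separate response register. A *program* is a finite list of instructions of three kinds:

(a) append a given letter to a given register;

(b) delete the first letter, if any, of a given register;

(c) jump to a given line if a given register begins with a given letter.

Execution starts at the first line and proceeds in order except for jumps. It is complete when control passes to a line that does not exist.

A *stimulus* is an element $x$ of $(V^*)^n$. A run on $x$ starts with $x$ in the feature registers and all other registers empty. If the run of a program $q$ is completed, put $q(x)=0$ when the response register is empty and $q(x)=1$ when it is not. If the run is infinite, $q(x)$ is undefined. The program *computes* $f$ if $q$ and $f$ have the same domain and the same values.

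**THEOREM 1** (Shepherdson and Sturgis, 1963). *A partial function from $(V^*)^n$ to $\{0,1\}$ is partial recursive if and only if some program computes it.*

The next definition restates Suppes's model, with the labels of his axioms in parentheses.

**DEFINITION 1.** *A register learning model is a register machine with a long-term memory, LTM, that is empty or holds one program. On each trial it receives a stimulus and proceeds as follows, all its random choices being independent of one another, of the stimulus, and of the past.*

*Construction* (P1, P2, E1, E2). If LTM holds a program, that program is run. Otherwise a new one is drawn and run. Its lines come from a fixed distribution that gives every instruction positive probability, with jump targets geometrically distributed. After each line the drawing ends with probability $c$, where $0<c<1$.

*Interruption* (E3). Each execution of a jump instruction interrupts the run with a fixed probability $\delta>0$.

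*Response* (Rp1–Rp3). If the run is interrupted, the response is a guess, $r_0$ with probability $\rho$ and $r_1$ otherwise. If it is completed without interruption and has value $i$, the response is $r_i$.

*Erasure* (Er1, Er2). Positive reinforcement leaves the trial's program in LTM. Negative reinforcement leaves LTM empty.

Suppes has a new program run in a working memory while its lines are being drawn. By Axiom P2 the drawing does not depend on the run, so we may draw the whole program first, as is implicit in his own calculation. Axiom E3 exempts no jump instruction, whatever its target and whether the program is new or stored. An infinite run executes infinitely many jumps, so each trial ends with probability one.

Let $f$ be a partial function on $(V^*)^n$ taking exactly two values, which we name 0 and 1. Its *concept* is $C=\{x : f(x)=0\}$. Following Suppes, we count $r_0$ as correct on $C$ and $r_1$ as correct on the complement of $C$. Correct responses are reinforced positively and incorrect ones negatively. Stimuli are drawn independently from a fixed distribution, called *balanced* if $P(C)=\tfrac12$. Suppes's distribution is balanced, and so is a fair choice between one instance and one noninstance.

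Let $T$ be the least $t\ge 0$ such that, after $t$ trials, LTM holds a program computing $f$. Suppes does not define learnability separately, but his proof treats learning as accomplished at time $T$. The following definition records that criterion, and Section 3 discusses what happens afterward.

**DEFINITION 2.** *The function $f$ is asymptotically learnable with probability one if, for some register learning model and some stimulus distribution, $P(T<\infty)=1$ for every initial content of LTM.*

### 2. The Learning Theorem

The equivalence in the next theorem is Suppes's Theorem 8. The bound is an addition.

**THEOREM 2.** *A partial function $f$ on $(V^*)^n$ with exactly two values is asymptotically learnable with probability one if and only if it is partial recursive. In that case, for every model with $\delta<1$ and every balanced distribution, there is an $\varepsilon>0$ such that, for every initial content of LTM,*

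$$P(T>2k)\le(1-\varepsilon)^k \qquad (k=0,1,2,\dots).$$

*Proof.* If $f$ is learnable, some program computes it, so it is partial recursive by Theorem 1. Conversely, let $f$ be partial recursive, and by Theorem 1 let the program $p$ compute it. Take any model with $\delta<1$ and any balanced distribution.

On any trial, settle the program, the guess, and the interruption toss for the first jump before drawing the stimulus. With probability $\delta$ that toss calls for interruption. In this event a program containing a jump responds with the guess, while a program without one performs a fixed sequence of appends and deletions on the empty response register. Either way the response is fixed before the stimulus is drawn, so it is wrong with probability $\tfrac12$. Hence

$$P(\text{the trial leaves LTM empty}\mid\text{all earlier trials})\ \ge\ \delta/2. \tag{1}$$

Now fix $x\in C$ of positive probability. On a trial that begins with LTM empty, there is a fixed probability $\eta>0$ that $p$ is drawn, $x$ is presented, and the finite run of $p$ on $x$ is not interrupted, for this asks only for finitely many independent outcomes of positive probability. The response is then correct, and $p$ is stored.

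So, whatever the past, the next two trials leave $p$ in LTM with probability at least $\varepsilon=\delta\eta/2$. The first $k$ pairs of trials all fail with probability at most $(1-\varepsilon)^k$, which tends to zero. ∎

Partial functions need no separate treatment. A stored program may loop where $f$ is defined, or halt where $f$ is undefined, and so fail to compute $f$ without ever completing a run with an incorrect response. Inequality (1) covers such programs along with all the others.

### 3. Role of Retention and More Informative Reinforcement

By stopping at $T$, the original proof tacitly treats a correct program as kept once it is stored. Suppose this is made an assumption, so that stored programs computing $f$ are exempt from erasure. The process is then unchanged up to time $T$, and LTM is constant afterward. Theorem 2 thus gives permanent learning with probability one, with the same bound and no further argument.

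Some added assumption is necessary, because Axioms E3 and Er2 allow even a correct program to be erased after an unlucky guess.

**THEOREM 3.** *Let $f$ take exactly two values, and let the model and reinforcement be as in Section 1, with LTM initially empty. For no stimulus distribution does LTM, with probability one, hold a program computing $f$ on all trials from some trial on.*

*Proof.* Let $m=\min(P(C),1-P(C))$. If $m>0$, the argument for (1) gives the bound $\delta m$. Any given $k$ consecutive trials then avoid emptying LTM with probability at most $(1-\delta m)^k$, so with probability one LTM is empty infinitely often. If $m=0$, one response is almost surely correct on every trial. A one-line program without a jump that always gives this response is drawn on the first trial with positive probability. It is then kept forever, and it does not compute $f$. ∎

Thus no proof can establish permanence in the unmodified setting. An alternative to exempting correct programs is to keep all of Definition 1 and reinforce the program's value instead of the guess. Say that reinforcement is *by value* if, for program $q$ and stimulus $x$, it is positive when $q(x)$ and $f(x)$ are equal or both undefined, and negative otherwise. This is an idealization, since the teacher must know whether a run would end. Gold's enumeration argument then applies directly to a random list.

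**THEOREM 4.** *Suppose that reinforcement is by value and every stimulus has positive probability. Then $f$ is partial recursive if and only if, with probability one, LTM holds one fixed program computing $f$ from some trial on.*

*Proof.* The "if" direction follows from Theorem 1. For the other, let $p$ compute $f$, and draw in advance the independent list of programs to be used on successive occasions when LTM is empty. With probability one, $p$ is on the list and every stimulus is presented infinitely often. Each negative reinforcement advances the model one place along the list, and it cannot pass $p$. So some program stays in LTM forever. That program is positively reinforced on every stimulus, and hence computes $f$. ∎

None of this makes learning fast. The constant $\varepsilon$ in the proof of Theorem 2 contains the probability of drawing $p$ in a single attempt, which decreases exponentially with the length of $p$. The proof shows that chance construction alone accounts for the theorem, and so it supports Suppes's view that realistic rates require a hierarchy of small tasks.
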